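# Global Reinforcement Learning: A Short Proof of the Semi-gradient Guarantees via Marginal Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

In Global Reinforcement Learning, the reward is a set function of the whole trajectory. De Santi, Prajapat and Krause (2024) showed that one iteration of their semi-gradient algorithm GPO approximates the best non-Markovian policy for monotone submodular rewards, monotone supermodular rewards, and their sums. We prove all three guarantees with one short argument. After a constant is dropped, the local reward that GPO assigns to a state is a sum of two marginal gains, which can be compared directly with the true gain of that state. The argument also shrinks the original suboptimality bound by the factor $1-k^G$, where $k^G$ is the supermodular curvature. The resulting bound is tight for GPO.

## 1 Introduction

Dynamic programming solves a Reinforcement Learning (RL) problem when the return is a sum of local rewards. Many returns are not of this form: a measurement is worth less after a similar one, and a component may be worth more next to a complementary one. *Global RL* (De Santi et al., 2024) models these effects with a reward $F=Q+G$, where $Q$ is submodular and $G$ is supermodular. The algorithm proposed there, Global Policy Optimization (GPO), replaces $F$ by a modular lower bound and solves the resulting Markov decision process (MDP).

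The main theorem of that work (Theorem 7.1) bounds the suboptimality of one GPO iteration in terms of curvature. Its proof treats three reward classes in turn, builds on a separate deterministic analysis, and tracks how the initial and optimal trajectories overlap. This suggests a question:

> *Can the guarantees be read off the local rewards, one state at a time?*

They can. The lower bound contains an additive constant that has no effect on the policy computed. Without it, the surrogate is no longer a lower bound, but it lies within fixed factors of $F$ on every set, and this suffices. Our contributions are:

- One self-contained proof of all three guarantees, with a better constant (Theorem 4.1 and Corollary 4.2, proved in Appendix A).
- An example showing that this constant is optimal for GPO (Proposition 4.3). The proof of the guarantees does not depend on it.

## 2 Preliminaries

**Controlled Markov process.** We fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, an initial distribution $\mu$, and a horizon $H$. The ground set is $V=\mathcal S\times\{0,\dots,H-1\}$, and a trajectory is the set $\tau=\{(s_t,t):0\le t<H\}\subseteq V$. The class $\Pi_{\mathrm{NM}}$ contains all randomized, history-dependent policies. We write $\mathbb E_\pi$ for expectation over the trajectory generated by $\pi$.

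**Local rewards.** For $r\in\mathbb R^V$ and $Y\subseteq V$, let $r(Y)=\sum_{v\in Y}r(v)$. Backward induction finds a Markovian non-stationary policy that maximizes $\mathbb E_\pi[r(\tau)]$ over all of $\Pi_{\mathrm{NM}}$ (Puterman, 1994, Chapter 4). This is what we mean by solving the MDP with reward $r$.

**Set functions.** For $F:2^V\to\mathbb R$ and $v\notin A$, the marginal gain is $F(v\mid A)=F(A\cup\{v\})-F(A)$. We call $F$ *normalized* if $F(\emptyset)=0$, and *monotone* if all its gains are nonnegative. It is *submodular* if $F(v\mid A)$ is nonincreasing in $A$, and *supermodular* if $F(v\mid A)$ is nondecreasing in $A$. We abbreviate $A\setminus\{v\}$ to $A\setminus v$.

**Global RL.** The goal is to maximize $\mathcal J(\pi)=\mathbb E_\pi[F(\tau)]$. A *BP reward* (Bai and Bilmes, 2018) is a sum $F=Q+G$ of normalized monotone functions, with $Q$ submodular and $G$ supermodular. Either summand may be zero.

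## 3 The Semi-gradient Method

**Modular lower bounds.** We recall the construction of De Santi et al. (2024, Section 6). Given a trajectory $X$, choose any ordering of $V$ that lists $X$ first, and let $B_v$ be the set of elements preceding $v$. Their surrogate for $F$ at $X$ is

$$
m_X(Y)=\sum_{v\in Y}Q(v\mid B_v)+G(X)-\sum_{v\in X\setminus Y}G(v\mid X\setminus v)+\sum_{v\in Y\setminus X}G(v\mid\emptyset).
$$

Collecting the terms that depend on $Y$ gives $m_X(Y)=r_X(Y)+c_X$, where

$$
r_X(v)=Q(v\mid B_v)+G(v\mid C_v),\qquad
C_v=\begin{cases}X\setminus v& v\in X,\\ \emptyset& v\notin X,\end{cases}
\tag{1}
$$

and $c_X=G(X)-\sum_{v\in X}G(v\mid X\setminus v)$.

**Global Policy Optimization.** From an arbitrary policy $\pi_0$, one iteration of GPO averages $m_X$ over trajectories $X\sim\pi_0$. It then solves an MDP to maximize the expected value of this average. The constants $c_X$ shift the value of every policy equally, so the output is

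$$
\pi_1\in\operatorname*{arg\,max}_{\pi\in\Pi_{\mathrm{NM}}}\ \mathbb E_\pi[r(\tau)],
\qquad r=\mathbb E_{X\sim\pi_0}[r_X].
\tag{2}
$$

Global Trajectory Optimization (GTO) is the special case in which the process and the policies are deterministic.

## 4 Approximation Guarantees and Tightness

**Definition 1 (Suboptimality gap).** Let $\mathcal J^\star=\max_{\pi\in\Pi_{\mathrm{NM}}}\mathcal J(\pi)$. The gap of a policy $\pi$ is $\mathcal R(\pi)=\mathcal J^\star-\mathcal J(\pi)$.

### 4.1 How much does one iteration lose?

**Definition 2 (Curvature; Conforti and Cornuéjols, 1984; Bai and Bilmes, 2018).** With the convention $0/0=1$,

$$
k_Q=1-\min_{v\in V}\frac{Q(v\mid V\setminus v)}{Q(v\mid\emptyset)},\qquad
k^G=1-\min_{v\in V}\frac{G(v\mid\emptyset)}{G(v\mid V\setminus v)}.
$$

Both curvatures lie in $[0,1]$, and the zero function has curvature $0$. Throughout, we set

$$
\beta=1-k^G,\qquad \lambda=1-\max\{k_Q,k^G\}.
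$$

> **Theorem 4.1 (One iteration of GPO).** For every BP reward, every initial policy and every choice of orderings,
> $$\mathcal J(\pi_1)\ge\beta\lambda\,\mathcal J^\star .$$

Substituting for $\beta$ and $\lambda$ recovers the original theorem.

> **Corollary 4.2 (De Santi et al., 2024, Theorem 7.1).** The following bounds hold whenever their denominators are nonzero.
>
> *i)* If $F$ is monotone submodular, then $\mathcal R(\pi_1)\le k_F\,\mathcal J^\star$.
>
> *ii)* If $F$ is monotone supermodular, then $\mathcal R(\pi_1)\le\dfrac{2k^F-(k^F)^2}{1-k^F}\,\mathcal J^\star$.
>
> *iii)* If $F=Q+G$ is BP, then $\mathcal R(\pi_1)\le\alpha\,\mathcal J^\star$, where
> $$\alpha=\frac{2k^G-(k^G)^2}{1-k^G}\ \text{ if }k_Q\le k^G,\qquad \alpha=\frac{1-(1-k_Q)(1-k^G)}{1-k^G}\ \text{ otherwise.}$$

Both statements are proved in Appendix A.

**Conventions.** The case condition in (iii) is printed in the original as $k_F\le k^G$. There $k_F$ is defined only for submodular $F$, and the proof compares $k_Q$ with $k^G$, as we do. In (i) and (ii) the reward is normalized, as the original proof implicitly assumes. Adding a nonnegative constant to $F$ preserves the bounds, since it leaves $\pi_1$, the gap and the curvatures unchanged and can only increase $\mathcal J^\star$.

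**Discussion.** The original proof starts from $m_X\le F$ and therefore keeps the constant $c_X$, which may be negative. To control it, that proof splits the initial and optimal trajectories into their common and private parts. It charges the resulting loss to the value of $\pi_0$ and, in the BP case, to an auxiliary policy that is optimal for $G$. Dropping $c_X$ removes all of these steps. We also need no lower-bound lemmas for the semi-gradients, no preliminary deterministic analysis, and no separate arguments for the three reward classes.

The conclusion is stronger as well. Our bound on the gap is $(1-k^G)\,\alpha\,\mathcal J^\star$. For supermodular rewards, bound (ii) is vacuous once $k^F\ge(3-\sqrt5)/2\approx0.38$, whereas our ratio $(1-k^F)^2$ is positive for all $k^F<1$. Moreover, the proof applies to any average of vectors of the form (1). The theorem thus holds with no error term when $r$ in (2) is replaced by a Monte Carlo average, even of one sample.

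### 4.2 Tightness for GPO

> **Proposition 4.3.** For all $k_Q,k^G\in[0,1)$ and $\delta>0$, there are a deterministic process, a BP reward with these curvatures, an initial policy and an ordering such that $\mathcal J(\pi_1)<(\beta\lambda+\delta)\,\mathcal J^\star$.

The construction is in Appendix B. It concerns GPO only. The computational hardness result of De Santi et al. (2024) is a separate statement, which we neither use nor reprove.

## 5 Related Work

**Semi-gradients and curvature.** The vector $(Q(v\mid B_v))_v$, and the device of comparing it with $Q$ by telescoping along the same ordering, go back to Edmonds (1970). Iyer et al. (2013a) developed discrete semi-gradient methods and their first-iteration guarantees. Comparing a submodular function with a modular one through curvature is standard (Iyer et al., 2013b). Sviridenko et al. (2017) treat curvature as a bound on the ratio between any two gains of an element, which is the form we use. For $G=0$, our proof reduces to this standard argument.

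**BP maximization.** The closest precedent is Bai and Bilmes (2018). They note that removing constants from supermodular semi-gradients leaves nonnegative modular functions. In Lemma 3.8 of their arXiv version, they also compare $F$ from both sides with the surrogate $Q(Y)+\sum_{v\in Y}G(v\mid\emptyset)$, and deduce a guarantee under a cardinality constraint. Our step is to make such a comparison for the semi-gradients of both summands at an arbitrary set $X$. The factors do not depend on $X$, so they survive the averaging in GPO.

**Submodular RL.** Prajapat et al. (2024) give the ratio $1-k_Q$ for a policy gradient method. Zolfimoselo et al. (2026) refine the curvature bound using marginal gains over a window of recent states, and treat several agents. Rohwedder and Zenklusen (2026) obtain approximations without a curvature assumption. These works concern submodular rewards. For the supermodular and BP guarantees of GPO, we know of no earlier proof other than the original one.

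## 6 Conclusion

The guarantees of GPO follow from comparing each local reward with one marginal gain of the global reward. This comparison covers all three reward classes, in deterministic and stochastic processes alike, and yields the exact worst-case ratio of one iteration.

## References

Bai, W. and Bilmes, J. Greed is still good: Maximizing monotone submodular+supermodular (BP) functions. *ICML*, 2018. arXiv:1801.07413.

Conforti, M. and Cornuéjols, G. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

De Santi, R., Prajapat, M., and Krause, A. Global reinforcement learning: Beyond linear and convex rewards via submodular semi-gradient methods. *ICML*, 2024. arXiv:2407.09905.

Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87, 1970.

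Iyer, R., Jegelka, S., and Bilmes, J. Fast semidifferential-based submodular function optimization. *ICML*, 2013a. arXiv:1308.1006.

Iyer, R., Jegelka, S., and Bilmes, J. Curvature and optimal algorithms for learning and minimizing submodular functions. *NIPS*, 2013b. arXiv:1311.2110.

Prajapat, M., Mutný, M., Zeilinger, M. N., and Krause, A. Submodular reinforcement learning. *ICLR*, 2024. arXiv:2307.13372.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Rohwedder, L. and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017. arXiv:1311.4728.

Zolfimoselo, Y., Geroliminis, N., and Kamgarpour, M. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

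## A Proofs

**Theorem 4.1 (restated).** *With $\beta=1-k^G$ and $\lambda=1-\max\{k_Q,k^G\}$, we have $\mathcal J(\pi_1)\ge\beta\lambda\,\mathcal J^\star$.*

*Proof.* For all $A,B\subseteq V\setminus v$, the definitions of submodularity, supermodularity and curvature give

$$
\begin{aligned}
Q(v\mid B)&\ge Q(v\mid V\setminus v)\ge\lambda\,Q(v\mid\emptyset)\ge\lambda\,Q(v\mid A),\\
G(v\mid B)&\ge G(v\mid\emptyset)\ge\beta\,G(v\mid V\setminus v)\ge\beta\,G(v\mid A).
\end{aligned}
\tag{3}
$$

Fix $X$, its ordering, and a set $Y\subseteq V$. The local reward $r_X(v)=Q(v\mid B_v)+G(v\mid C_v)$ satisfies

$$
r_X(v)\ \overset{(a)}{\ge}\ \lambda\,F(v\mid Y\cap B_v),
\qquad
F(v\mid Y\cap B_v)\ \overset{(b)}{\ge}\ \beta\,r_X(v).
$$

Step (a) adds the two lines of (3) and uses $\beta\ge\lambda$. Step (b) uses the second line of (3) for $G$, and $Q(v\mid Y\cap B_v)\ge Q(v\mid B_v)\ge\beta\,Q(v\mid B_v)$ for $Q$.

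Now sum over $v\in Y$. Taken in the chosen order, the gains $F(v\mid Y\cap B_v)$ telescope to $F(Y)$, so

$$
r_X(Y)\ge\lambda\,F(Y),\qquad F(Y)\ge\beta\,r_X(Y).
$$

Averaging over $X$ gives the same two inequalities for $r$. Hence, by (2), an optimal policy $\pi^\star\in\Pi_{\mathrm{NM}}$ satisfies

$$
\mathcal J(\pi_1)\ \ge\ \beta\,\mathbb E_{\pi_1}[r(\tau)]\ \ge\ \beta\,\mathbb E_{\pi^\star}[r(\tau)]\ \ge\ \beta\lambda\,\mathcal J^\star. \qquad\blacksquare
$$

*Proof of Corollary 4.2.* In both cases of (iii), $\alpha=(1-\beta\lambda)/\beta$. Since $0<\beta\le1$, Theorem 4.1 gives $\mathcal R(\pi_1)\le(1-\beta\lambda)\mathcal J^\star\le\alpha\mathcal J^\star$. Parts (i) and (ii) are the cases $G=0$ and $Q=0$. $\blacksquare$

## B Tightness

*Proof of Proposition 4.3.* Let $q=1-k_Q$, so that $\lambda=\min\{q,\beta\}$, and take $H=n+1$ with $n\ge2$. The process has an initial state and four absorbing states $x,y,z,u$. The first action chooses among $x$, $y$ and $z$, while $u$ is unreachable. Write $L_s=\{(s,t):1\le t\le n\}$, and define

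$$
\begin{aligned}
G(Y)={}&\Big(1+\frac1n\Big)\Big(\beta\,|Y\cap L_x|+(1-\beta)\,\mathbb I\{L_x\subseteq Y\}\Big)\\
&+\frac1\beta\,|Y\cap L_y|-\Big(\frac1\beta-1\Big)\,\mathbb I\{Y\cap L_y\neq\emptyset\},\\[4pt]
Q(Y)={}&|Y\cap(L_z\cup L_u)|+\Big(\frac1q-1\Big)\sum_{t=1}^n\mathbb I\{(z,t)\in Y\text{ or }(u,t)\in Y\}.
\end{aligned}
$$

The nonzero gains are as follows.

- On $L_x$, the gain of $G$ rises from $(1+1/n)\beta$ to $1+1/n$ once the rest of $L_x$ is present.
- On $L_y$, the gain of $G$ rises from $1$ to $1/\beta$ once another element of $L_y$ is present.
- On $L_z\cup L_u$, the gain of $Q$ falls from $1/q$ to $1$ once the other element of $L_z\cup L_u$ with the same time index is present.

Thus $Q+G$ is a BP reward with the prescribed curvatures.

Let $\pi_0$ choose $x$, and use an ordering that lists its trajectory first and puts $L_u$ before $L_z$. By (1), $r$ equals $1+1/n$ on $L_x$ and $1$ on $L_y\cup L_z$. Every maximizer in (2) therefore chooses $x$ again, and

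$$
\mathcal J(\pi_1)=(1+1/n)(\beta n+1-\beta).
$$

Choosing $y$ earns $1+(n-1)/\beta$ and choosing $z$ earns $n/q$, so $\mathcal J^\star\ge(n-1)/\lambda$. Consequently

$$
\frac{\mathcal J(\pi_1)}{\mathcal J^\star}\le\lambda\,\frac{(1+1/n)(\beta n+1-\beta)}{n-1}\ \longrightarrow\ \beta\lambda\qquad(n\to\infty). \qquad\blacksquare
$$
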